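\documentclass[letterpaper,10pt]{article}
\usepackage[textwidth=16cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\gs}{\mathsf{g}}
\newcommand{\fb}{f_{\mathrm{best}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Linear Convergence Rate\\
of the Distributed Block Proximal Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Farina and Notarstefano states that, for strongly convex costs and
constant stepsizes, the expected cost of the Distributed Block Proximal Method
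approaches the optimum linearly, up to a constant error. We give a short,
self-contained proof. When the distance from consensus is weighted by the inverse
update probabilities, a single identity controls both consensus and optimality, and
the theorem follows from a one-step inequality. No products of random matrices are
needed, and all constants are explicit. A two-agent example shows that the published
bound needs two corrections if its constants are to be independent of the stepsizes.
Our result includes both.
\end{abstract}

\section{Introduction}
In this paper, we revisit the convergence analysis of the Distributed Block Proximal
Method~\cite{FN21}. In this algorithm, a network of agents minimizes a sum of
stochastic, possibly nonsmooth costs, with each agent updating and transmitting one
random block of its estimate at a time. Farina and
Notarstefano~\cite[Theorem~1]{FN20} gave a linear rate, up to a constant error, for
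strongly convex costs. Theirs is the only proof we know. It rests on a consensus
theorem for products of random row-stochastic matrices, quoted
in~\cite[Lemma~1]{FN21}, and on perturbation bounds for such
products~\cite[Lemmas~7 and~8]{FN21}. The resulting estimates are then convolved with
a descent recursion~\cite[Lemmas~3 and~4]{FN20}.

Our contribution is a proof that looks at one iteration only. It uses two
observations. First, the weights that make the descent recursion work also make the
distance from consensus contract at every step, which removes the matrix products.
Second, the assumptions force the feasible set to be bounded. This lets us give the
consensus and descent recursions the same rate and add them, which removes the
convolution. The outcome is Theorem~\ref{th:main}. Corollary~\ref{cor:FN} converts
it into the inequality of~\cite{FN20}, for arbitrary local stepsizes and general
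Bregman divergences. That inequality contains two unspecified constants. It holds as
printed if they may depend on the stepsizes. Otherwise it is false in general
(Section~\ref{sec:example}): unequal stepsizes produce a bias, and one coefficient
must be replaced by its positive part.

Several ingredients are known. The inverse-probability identity~\eqref{eq:identity}
is used in~\cite[proof of Theorem~2]{IBCH} and, with Bregman divergences,
in~\cite{DL,FN21}. Lemma~\ref{lem:descent} is essentially~\cite[Lemma~4]{FN20}, and we
prove it in full. The closest precedent for our consensus step is the variance
contraction of~\cite[Theorem~2.5]{EPP}, which concerns unperturbed averaging with
equal-rate Poisson clocks. A bias due to unequal stepsizes is isolated in the same
way, for a gossip algorithm, in~\cite[Proposition~2]{LN}. Finally, adding a consensus
error to a Lyapunov function is a common device in distributed optimization.

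\section{Set-up and preliminaries}
\subsection{Notation, definitions and preliminary results}
The norm $\|\cdot\|$ is Euclidean. Vectors of $\R^n$ are split into $B$ blocks, and
$x_{i,\ell}$ is block $\ell$ of $x_i$. Bold letters stack $N$ vectors, as in
$\x=(x_1,\dots,x_N)$. For a single vector $z\in\R^n$ we write $\z=(z,\dots,z)$. In
particular, $\bar\x$ consists of $N$ copies of the average
$\bar x\triangleq\frac1N\sum_i x_i$.

Let $\omega$ be continuously differentiable and $\sigma$-strongly convex on a closed
convex set $X$. Its Bregman divergence is
\[
 \nu(a,b)\triangleq\omega(b)-\omega(a)-\langle\nabla\omega(a),b-a\rangle
 \geq\tfrac{\sigma}{2}\|a-b\|^2 .
\]
We need the standard estimate for a mirror descent step (see, e.g.,~\cite{NJLS}).

\begin{lemma}\label{lem:prox}
Let $y,z\in X$ and $q\in\R^n$, and let $u$ minimize
$\langle q,\cdot\rangle+\nu(y,\cdot)$ over $X$. Then
\[
 \|u-y\|\leq\frac{\|q\|}{\sigma},\qquad
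 \nu(u,z)\leq\nu(y,z)-\langle q,y-z\rangle+\frac{\|q\|^2}{2\sigma}.
\]
\end{lemma}
\begin{proof}
The optimality condition $\langle q+\nabla\omega(u)-\nabla\omega(y),z-u\rangle\geq0$
can be rewritten as
\[
 \nu(u,z)+\nu(y,u)\leq\nu(y,z)-\langle q,y-z\rangle+\langle q,y-u\rangle .
\]
Taking $z=y$ gives $\sigma\|u-y\|^2\leq\|q\|\|u-y\|$, hence the first claim. The
second follows from $\langle q,y-u\rangle\leq\|q\|^2/(2\sigma)+\nu(y,u)$.
\end{proof}

\subsection{Distributed stochastic optimization set-up}
The problem to be solved by the $N$ agents is
\[
 \min_{x\in X}\ f(x)\triangleq\sum_{i=1}^N f_i(x),\qquad
 f_i(x)\triangleq\E[h_i(x;\xi_i)],
\]
where agent $i$ can evaluate a subgradient $g_i(x;\xi_i)$ of $h_i(\cdot\,;\xi_i)$. Our
assumptions are those of~\cite{FN20}, without a few parts that we do not use.

\begin{assumption}[Problem structure]\label{as:problem}\leavevmode
\begin{enumerate}[label=(\Alph*)]
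\item $X=X_1\times\dots\times X_B$, with closed convex factors.
\item On $X$ we have $\E[g_i(x;\xi_i)]=\gs_i(x)\in\partial f_i(x)$,
 $\E\|g_i(x;\xi_i)\|\leq G_i$ and $\E\|g_i(x;\xi_i)\|^2\leq\bar G_i$.
\item For some $m>0$, all $i$ and all $a,b\in X$,
\begin{equation}\label{eq:sc}
 f_i(a)\geq f_i(b)+\langle\gs_i(b),a-b\rangle+\tfrac m2\|a-b\|^2 .
\end{equation}
\end{enumerate}
\end{assumption}

Set $G\triangleq\sum_iG_i$ and $\bar G\triangleq\sum_i\bar G_i$.
Adding~\eqref{eq:sc} to its copy with $a$ and $b$ exchanged, and using
$\|\gs_i\|\leq G_i$, gives
\begin{equation}\label{eq:diam}
 \|a-b\|\leq 2G_i/m\qquad\text{for all }a,b\in X\text{ and all }i.
\end{equation}
Thus $X$ is compact. By~\eqref{eq:sc}, each $f_i$ is $G_i$-Lipschitz on $X$, so $f$
has a minimizer $x^\star$. We leave aside the trivial case in which $X$ is a single
point.

\begin{assumption}[Communication structure]\label{as:network}
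The weight matrix $W=(w_{ij})$ is doubly stochastic with positive diagonal, and the
directed graph of its positive entries is strongly connected.
\end{assumption}

The matrix $W^\top W$ is positive semidefinite and stochastic. It is also irreducible,
since $(W^\top W)_{ij}\geq w_{ii}w_{ij}$. Its eigenvalue $1$ is therefore simple, so
the spectral norm $\rho\triangleq\|W-\frac1N\mathbf 1\mathbf 1^\top\|$ is less
than $1$.

\begin{assumption}[Bregman divergences]\label{as:bregman}
Each $X_\ell$ carries a continuously differentiable, $\sigma_\ell$-strongly convex
function $\omega_\ell$. For some $Q>0$, their divergences satisfy, on $X_\ell$,
\begin{enumerate}[label=(\Alph*)]
\item $\nu_\ell(a,b)\leq\frac Q2\|a-b\|^2$;
\item $\nu_\ell(\sum_j\theta_ja_j,b)\leq\sum_j\theta_j\nu_\ell(a_j,b)$ for all
 $\theta_1,\dots,\theta_N\geq0$ with sum $1$.
\end{enumerate}
\end{assumption}

From now on, $\nu(a,b)=\sum_\ell\nu_\ell(a_\ell,b_\ell)$ is the divergence of
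$\omega(x)=\sum_\ell\omega_\ell(x_\ell)$, and $\sigma=\min_\ell\sigma_\ell$. Since
$\frac\sigma2\|a-b\|^2\leq\nu(a,b)\leq\frac Q2\|a-b\|^2$, we have $\sigma\leq Q$.

\section{Distributed Block Proximal Method}
Agent $i$ has a stepsize $\alpha_i>0$ and starts from $x_i(0)\in X$. At iteration $t$
it draws a sample $\xi_i(t)$ of $\xi_i$, a block index $\ell_i(t)$, and a bit $s_i(t)$
that equals $1$ if the agent is awake. Define
\begin{align*}
 y_i(t)&=\sum_{j=1}^N w_{ij}x_j(t),\\
 u_i(t)&=\arg\min_{u\in X}\
 \big\{\alpha_i\langle g_i(y_i(t);\xi_i(t)),u\rangle+\nu(y_i(t),u)\big\}.
\end{align*}
Let $\chi_{i,\ell}(t)$ be the indicator of the event
$\{s_i(t)=1,\ \ell_i(t)=\ell\}$, and let $P(t)$ be the projection that multiplies
block $(i,\ell)$ by $\chi_{i,\ell}(t)$. The algorithm is
\begin{equation}\label{eq:alg}
 \x(t+1)=\x(t)+P(t)\big(\uu(t)-\x(t)\big).
\end{equation}
The minimization defining $u_i(t)$ separates over the blocks, so an awake agent
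computes and broadcasts only block $\ell_i(t)$. The other blocks of $\uu(t)$, and the
draws of idle agents, are used only in the analysis.

\section{Algorithm analysis and convergence rate}
The last assumption makes explicit that fresh samples are drawn at each iteration, as
is understood in~\cite{FN20}.

\begin{assumption}[Random variables]\label{as:random}
For every $i$ and $t$, the variables $s_i(t)$, $\ell_i(t)$, $\xi_i(t)$ and $\x(t)$
are mutually independent. The probabilities
$\pi_{i,\ell}\triangleq\E[\chi_{i,\ell}(t)]$ are positive and do not depend on $t$.
The initial estimates satisfy $\sum_i\E\|x_i(0)\|\leq C$.
\end{assumption}

Assumptions~\ref{as:problem}--\ref{as:random} are in force throughout this section.
Let $a_m\triangleq\min_i\alpha_i$, $a_M\triangleq\max_i\alpha_i$ and
$\pi_m\triangleq\min_{i,\ell}\pi_{i,\ell}$. Fix any $\mu\in(0,1)$ with
$\mu^2\geq1-\pi_m(1-\rho^2)$, for instance $\mu=1-\pi_m(1-\rho^2)/2$, and set
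\[
 c\triangleq1-\frac{ma_m\pi_m}{Q},\qquad
 \kappa\triangleq\frac1{1-\mu},\qquad
 \varepsilon\triangleq\frac{a_MG}{\sigma}.
\]
We omit the argument $t$ when possible, and write $\x^+=\x(t+1)$ and
$\E_t=\E[\,\cdot\mid\x(t)]$.

Let $\vv$ be either $\y$ or $\uu$, and put $\x'=\x+P(\vv-\x)$. For continuous
functions $\phi_\ell$, which may depend on $\x$, we have
$\phi_\ell(x'_{i,\ell})=\phi_\ell(x_{i,\ell})
+\chi_{i,\ell}\,(\phi_\ell(v_{i,\ell})-\phi_\ell(x_{i,\ell}))$.
Since $\chi_{i,\ell}$ is independent of $(\x,\xi_i)$, it follows that
\begin{equation}\label{eq:identity}
 \E_t\sum_{i,\ell}\frac{\phi_\ell(x'_{i,\ell})}{\pi_{i,\ell}}
 =\sum_{i,\ell}\frac{\phi_\ell(x_{i,\ell})}{\pi_{i,\ell}}
 +\E_t\sum_{i,\ell}\phi_\ell(v_{i,\ell})-\sum_{i,\ell}\phi_\ell(x_{i,\ell}).
\end{equation}
On average, the weighted sum changes under the random update exactly as the
unweighted sum does under the full update. We use this once for consensus and once for
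optimality.

\subsection{Reaching consensus}
We measure disagreement by the weighted distance from the consensus subspace,
\[
 D(\x)\triangleq\min_{z\in\R^n}\|\x-\z\|_\pi,\qquad
 \|\vv\|_\pi^2\triangleq\sum_{i,\ell}\pi_{i,\ell}^{-1}\|v_{i,\ell}\|^2 .
\]
As $\pi_m\leq\pi_{i,\ell}\leq1$,
\begin{equation}\label{eq:compare}
 \|\x-\bar\x\|\leq D(\x)\leq\pi_m^{-1/2}\|\x-\z\|\qquad\text{for all }z\in\R^n.
\end{equation}

\begin{lemma}\label{lem:consensus}
At every iteration,
\begin{equation}\label{eq:consensus}
 \E_t[D(\x^+)]\leq\mu D(\x)+\varepsilon
 \qquad\text{and}\qquad (1-c)D(\x)\leq2\varepsilon .
\end{equation}
\end{lemma}
\begin{proof}
Write $\x^+=\x'+P(\uu-\y)$ with $\x'=\x+P(\y-\x)$, and let $z$ attain the minimum in
$D(\x)$. The vectors $\x$ and $\y$ have the same average, and
$\|\y-\bar\x\|\leq\rho\|\x-\bar\x\|$. Identity~\eqref{eq:identity} with
$\phi_\ell=\|\cdot-z_\ell\|^2$, Pythagoras' theorem and~\eqref{eq:compare} give
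\begin{align*}
 \E_t[D(\x')^2]\leq\E_t\|\x'-\z\|_\pi^2
 &=D(\x)^2+\|\y-\z\|^2-\|\x-\z\|^2\\
 &=D(\x)^2+\|\y-\bar\x\|^2-\|\x-\bar\x\|^2\\
 &\leq D(\x)^2-(1-\rho^2)\|\x-\bar\x\|^2\leq\mu^2D(\x)^2 .
\end{align*}
Hence $\E_t[D(\x')]\leq\mu D(\x)$. Next, by Jensen's inequality given $(\x,\xi_i)$ and
by Lemma~\ref{lem:prox},
\[
 \E_t\|P(\uu-\y)\|_\pi
 \leq\sum_i\E_t\bigg[\Big(\sum_\ell\frac{\chi_{i,\ell}}{\pi_{i,\ell}}
 \|u_{i,\ell}-y_{i,\ell}\|^2\Big)^{1/2}\bigg]
 \leq\sum_i\E_t\|u_i-y_i\|\leq\varepsilon .
\]
The triangle inequality now proves the first claim. For the second,
\eqref{eq:compare} with $z=x^\star$ and~\eqref{eq:diam} give
$D(\x)\leq2G/(m\sqrt{\pi_m})$. Thus $(1-c)D(\x)\leq2a_mG/Q\leq2\varepsilon$.
\end{proof}

\subsection{Reaching optimality}
As in~\cite{FN20}, we measure the distance from the solution by
\[
 V(\x)\triangleq\sum_{i,\ell}\pi_{i,\ell}^{-1}\nu_\ell(x_{i,\ell},x^\star_\ell).
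\]
Let $\delta_i\triangleq f_i(x^\star)-\min_Xf_i$, which is at most $G_i^2/(2m)$
by~\eqref{eq:sc} with $b=x^\star$. Unequal stepsizes enter through the bias
\begin{equation}\label{eq:Delta}
 \Delta\triangleq\sum_i\Big(\frac{\alpha_i}{a_m}-1\Big)\delta_i
 \leq\Big(\frac{a_M}{a_m}-1\Big)\frac{G^2}{2m}.
\end{equation}

\begin{lemma}\label{lem:descent}
If $a_m\leq Q/m$, then at every iteration
\begin{equation}\label{eq:descent}
 \E_t[V(\x^+)]\leq cV(\x)-a_m\big(f(\bar x)-f(x^\star)-GD(\x)-\Delta\big)
 +\frac{a_M^2\bar G}{2\sigma}.
\end{equation}
\end{lemma}
\begin{proof}
Put $\theta=ma_m/Q\leq1$ and $\Lambda(\vv)=\sum_i\nu(v_i,x^\star)$. By~\eqref{eq:sc}
and Assumption~\ref{as:bregman}(A),
$\langle\gs_i(y_i),y_i-x^\star\rangle\geq f_i(y_i)-f_i(x^\star)
+\frac mQ\nu(y_i,x^\star)$. Lemma~\ref{lem:prox} therefore gives
\[
 \E_t[\Lambda(\uu)]\leq(1-\theta)\Lambda(\y)
 -\sum_i\alpha_i\big(f_i(y_i)-f_i(x^\star)\big)+\frac{a_M^2\bar G}{2\sigma}.
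\]
Here $\Lambda(\y)\leq\Lambda(\x)$, by Assumption~\ref{as:bregman}(B) and double
stochasticity. Moreover, $f_i(y_i)-f_i(x^\star)\geq-\delta_i$ and
$\|y_i-\bar x\|\leq\|\x-\bar\x\|\leq D(\x)$, so
\[
 \sum_i\frac{\alpha_i}{a_m}\big(f_i(y_i)-f_i(x^\star)\big)
 \geq\sum_if_i(y_i)-f(x^\star)-\Delta
 \geq f(\bar x)-f(x^\star)-GD(\x)-\Delta .
\]
Identity~\eqref{eq:identity} with $\phi_\ell=\nu_\ell(\cdot,x_\ell^\star)$ reads
$\E_t[V(\x^+)]=V(\x)+\E_t[\Lambda(\uu)]-\Lambda(\x)$. Substitute the bounds above and
use $\theta\Lambda(\x)\geq\theta\pi_mV(\x)=(1-c)V(\x)$.
\end{proof}

The main result is obtained by adding the two lemmas. Define
\[
 U(\x)\triangleq\frac{V(\x)}{a_m}+\kappa GD(\x),\qquad
 \fb(t)\triangleq\min_{\tau\leq t}\E[f(\bar x(\tau))].
\]

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:problem}--\ref{as:random}, if $a_m\leq Q/m$, then for all
$t\geq0$
\begin{equation}\label{eq:main}
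 \fb(t)-f(x^\star)\leq\frac{(1-c)\,c^{t+1}}{1-c^{t+1}}\,\E[U(\x(0))]+S_0,
 \qquad
 S_0\triangleq\frac{a_M^2\bar G}{2\sigma a_m}+3\kappa G\varepsilon+\Delta .
\end{equation}
\end{theorem}
\begin{proof}
The sum of the two inequalities in~\eqref{eq:consensus} is
$\E_t[D(\x^+)]\leq cD(\x)-D(\x)/\kappa+3\varepsilon$. Multiply it by $\kappa G$ and
add~\eqref{eq:descent} divided by $a_m$. The terms $\pm GD(\x)$ cancel, leaving
\[
 \E_t[U(\x^+)]\leq cU(\x)-\big(f(\bar x)-f(x^\star)\big)+S_0 .
\]
Since $c\in[0,1)$, taking expectations and iterating gives
\[
 0\leq\E[U(\x(t+1))]\leq c^{t+1}\E[U(\x(0))]
 -\big(\fb(t)-f(x^\star)-S_0\big)(1+c+\dots+c^t),
\]
which is~\eqref{eq:main}.
\end{proof}

The first term in~\eqref{eq:main} is at most $c^{t+1}\E[U(\x(0))]$, so the rate is $c$
however $c$ compares with $\mu$. With a common stepsize $\alpha$ we have $\Delta=0$,
and the residual error is $S_0=\alpha(\bar G+6\kappa G^2)/(2\sigma)$.

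It remains to match the constants of~\cite[Theorem~1]{FN20}. That theorem involves two
constants whose values are not given, namely $M>0$ and $\mu_M\in(0,1)$, the latter
playing the role of our $\mu$. Put
\[
 \bar R\triangleq MB(C-\kappa\varepsilon),\qquad
 \bar S\triangleq MB(\kappa+1)\varepsilon,\qquad
 \lambda_t\triangleq\frac{(1-c)c^t}{1-c^{t+1}}=\frac{c^t}{1+c+\dots+c^t}\leq1 .
\]
The two cases of that theorem then read
\begin{equation}\label{eq:FN}
 \fb(t)-f(x^\star)\leq\lambda_t\Big(\frac{\E[V(\x(0))]}{a_m}+3GC+3Gr_t\Big)
 +\frac{a_M^2\bar G}{2\sigma a_m}+3G\bar S,
\end{equation}
with $r_t=\bar R/(c-\mu)$ if $c\neq\mu$, and $r_t=t\bar R/c$ if $c=\mu$.

\begin{corollary}\label{cor:FN}
In the setting of Theorem~\ref{th:main}, let
\begin{equation}\label{eq:M}
 MB\geq\frac{2\kappa^2}{\sqrt{\pi_m}}
 +\frac{\sigma}{6m}\Big(\frac1{a_m}-\frac1{a_M}\Big).
\end{equation}
Then~\eqref{eq:FN} holds as written if $c=\mu$ or $\bar R/(c-\mu)\geq0$. In the
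remaining case it holds with $r_t=0$.
\end{corollary}
\begin{proof}
Write $L=MB$ and $d=\E[D(\x(0))]$. For $c\neq\mu$, let $r_t$ denote the positive part
of $\bar R/(c-\mu)$. By~\eqref{eq:Delta} and~\eqref{eq:M},
$3G\bar S\geq3GL\kappa\varepsilon+6G\kappa^2\varepsilon+\Delta$. Given~\eqref{eq:main}
and $\kappa\geq1$, it suffices to show that
\[
 \lambda_t\kappa d\leq3(\lambda_tr_t+L\kappa\varepsilon)+3\kappa^2\varepsilon .
\]
If $c>\mu$, this follows from
$\kappa d\leq\kappa C/\sqrt{\pi_m}\leq LC=\bar R+L\kappa\varepsilon
\leq r_t+L\kappa\varepsilon$, where we used~\eqref{eq:compare} with $z=0$.
If $c\leq\mu$, then $d\leq2\kappa\varepsilon$ by~\eqref{eq:consensus}, so we need only
$\lambda_tr_t+L\kappa\varepsilon\geq0$. This is clear for $c<\mu$. For $c=\mu$ it
follows from $\bar R\geq-L\kappa\varepsilon$ and $t\lambda_t/c\leq1$.
\end{proof}

These constants also have the property by which $M$ and $\mu_M$ are introduced
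in~\cite[Lemma~2]{FN20}. Indeed, $\|x_i-\bar x\|\leq D(\x)$ and
$\|y_i-x_i\|\leq2D(\x)$, while~\eqref{eq:consensus} gives
\[
 \E[D(\x(t))]\leq\mu^tC/\sqrt{\pi_m}+\kappa\varepsilon\leq\mu^{t-1}\bar R+\bar S
 \qquad(t\geq1).
\]
For $\mu$ close enough to $1$, both $\bar R$ and $c-\mu$ are negative. Hence, for any
admissible stepsizes, there exist constants for which the theorem of~\cite{FN20} holds
exactly as printed. The more informative choice is $\mu=1-\pi_m(1-\rho^2)/2$ with
equality in~\eqref{eq:M}. For a common stepsize, $MB$ and $\mu$ then depend only on
$\rho$ and $\pi_m$.

\section{Numerical example}\label{sec:example}
The following example, which can be solved by hand, shows that neither the stepsize
term in~\eqref{eq:M} nor the last clause of Corollary~\ref{cor:FN} can be dropped.
Take two agents that are always awake, with $B=1$, $X=[-1,1]$, $w_{ij}=\frac12$,
$\omega(x)=\frac12x^2$, and exact gradients of
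\[
 f_1(x)=\tfrac12(x-1)^2,\qquad f_2(x)=\tfrac12(x+1)^2 .
\]
All assumptions hold, with $m=Q=\sigma=\pi_m=1$, $G=4$ and $\bar G=8$. We have
$x^\star=0$ and $f(x)-f(x^\star)=x^2$. For $\alpha_1,\alpha_2\leq1$ the gradient steps
stay in $X$, and
\[
 \bar x(t+1)=\Big(1-\frac{\alpha_1+\alpha_2}{2}\Big)\bar x(t)
 +\frac{\alpha_1-\alpha_2}{2}.
\]

First let $(\alpha_1,\alpha_2)=(3\alpha,\alpha)$ and $x_1(0)=x_2(0)=\frac12$. Then
$\bar x(t)=\frac12$ for all $t$, and letting $t\to\infty$ in~\eqref{eq:FN} gives
\[
 \tfrac14\leq36\alpha+144M(\kappa+1)\alpha .
\]
No fixed pair $(M,\mu)$ satisfies this for all small $\alpha$. For fixed $\mu$, the
constant $M$ must be at least of order $1/\alpha$, which is the order
in~\eqref{eq:M}. The bias is lost in~\cite[eq.~(28)]{FN20}, where $\alpha_i$ is
replaced by $a_m$ in front of $\E[f_i(y_i)]-f_i(x^\star)$, a quantity that can be
negative.

Next fix any $(M,\mu)$, and let $\alpha_1=\alpha_2=\alpha$, $x_1(0)=x_2(0)=0$ and
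$C=0$. The left side of~\eqref{eq:FN} is zero. As $\alpha$ increases to $1-\mu$,
\[
 \frac{\bar R}{c-\mu}=-\frac{4M\kappa\alpha}{1-\mu-\alpha}\longrightarrow-\infty ,
\]
so the uncorrected right side at $t=0$ becomes negative. The cause is that the proof
of~\cite[Lemma~3]{FN20} discards the term $-\mu^t\bar R/(c-\mu)$, which is justified
only when $\bar R/(c-\mu)\geq0$.

\section{Conclusions}
We derived the linear rate of the Distributed Block Proximal Method from a one-step
inequality for one Lyapunov function, in which disagreement and distance from the
solution carry the same inverse-probability weights. The bound has explicit constants
and needs no separate treatment of the case $c=\mu$. Its residual error is
proportional to the stepsize when the agents share one, and otherwise includes a bias
that cannot be avoided in general.

\end{document}
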